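# THE JOINT ASYMPTOTIC NORMALITY OF KERNEL CONDITIONAL QUANTILES AT A GROWING NUMBER OF POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Salha proved that Samanta's kernel estimator of a conditional quantile is jointly asymptotically normal at two fixed points. We prove joint normality in total variation, centred at the smoothed quantile, at m points with gaps at least Δ whenever m/(nΔ) → 0. Here Δ is at most the bandwidth and may be far smaller. We assume Lipschitz conditions and a positive density near the quantile curve, a continuous piecewise polynomial kernel of compact support, and a bandwidth at least n^(−δ) with δ < 1/4. We also need either a lower bound on the Fourier transform of the kernel, or separated clusters of points, each a bounded number of bandwidths long. For regular grids and quantile levels other than 1/2, the condition m/(nΔ) → 0 is also necessary. If the grid covers a fixed fraction of an interval, it reads m = o(√n).*

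**Keywords:** *Conditional quantile, kernel estimation, total variation, growing dimension.*

**MSC:** *primary 62G08, 62G20; secondary 60F05.*

## 1. Introduction

An estimated conditional quantile curve is usually computed on a grid much finer than the bandwidth. Statistics that describe its shape depend on the joint law of all these strongly dependent values. This paper asks how many of them can be treated as jointly normal.

Schuster [20] obtained the joint limit law of kernel regression estimates at finitely many fixed points. Salha [18, Theorem 6] did the same at two points for the conditional quantile estimator of Samanta [19], with bandwidth $a_n=n^{-\delta}$, $1/5<\delta<1/4$. Berry–Esseen bounds for kernel smoothers at finitely many points appear in [2]. At fixed points, the smoothing windows eventually separate.

Work on whole quantile curves includes uniform Bahadur representations [12, 14], limit laws for the maximal deviation [10], and Gaussian couplings in the supremum norm for series and partitioning estimators [4, 9]. For sums of independent vectors, there are sharp approximations over high-dimensional rectangles [11]. These results are suited to confidence bands, but they do not control arbitrary events. The closest precedent for our problem is the work of Ikeda and Matsunawa [13] on total variation approximation of a growing number of ordinary sample quantiles. We know of no such result for kernel conditional quantiles with overlapping windows.

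Consider $m$ points with gaps at least $\Delta$, where $\Delta\le a_n$. Under Conditions 1–5 below, we show that the vector of estimates is within total variation distance

$$C\sqrt{\frac{m}{n\Delta}}+C(\log n)^2\sqrt{\frac{m}{na_n^2}}$$

of an explicit normal law centred at the smoothed quantiles. This bound tends to zero when $m/(n\Delta)\to0$. On regular grids, at levels $\alpha\ne1/2$, no sequence of normal laws approximates the vector if that condition fails.

Our assumptions on the distribution near the points, and on the bandwidth, are weaker than those of [18]. Our kernel class is narrower. It contains the Epanechnikov, triangular, biweight and triweight kernels, but not the uniform or Gaussian kernel. Unless the kernel satisfies a Fourier lower bound, we require a gap of two bandwidths after at most $T$ bandwidths, where $T$ is fixed but arbitrary.

The proof extracts from the sample an approximately normal component whose covariance is comparable, in every direction, to the nearly singular covariance of the estimates. It borrows several known devices: splitting off a uniform component (see [3]), jittering counts (see [8]), Ramer's change of variables for Gaussian measures [16], and detecting non-normality through cumulants (see [7]).

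Section 2 defines the estimator. Section 3 lists the conditions, four known theorems and six lemmas. Section 4 proves the approximation and its converse, and Section 5 gives two applications. The lemmas are proved in the Appendix.

## 2. Basic Definitions

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ with density $f$. Write $g$ for the density of $X$ and $F(y\mid x)$ for the conditional distribution function. Fix $0<\alpha<1$.

**Definition 1.** Put $H(x,y)=g(x)\{F(y\mid x)-\alpha\}$. The conditional quantile $q(x)=q_\alpha(x)$ solves $H(x,q(x))=0$.

**Definition 2.** Let $\phi$ be a density with distribution function $\Phi$, and let $a=a_n>0$. Put

$$\psi_i(t,s)=\phi(t-X_i/a)\{\Phi(s-Y_i/a)-\alpha\}.$$

The estimator $q_{\alpha,n}(x)$ of [18, 19] is the smallest root $y$ of $\sum_i\psi_i(x/a,y/a)=0$. We set it to zero if all the weights $\phi((x-X_i)/a)$ vanish. The *smoothed quantile* $\bar q_n(x)$ is the root of $E\psi_1(x/a,y/a)=0$.

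**Definition 3.** Given points $x_1<\dots<x_m$, put $t_j=x_j/a$ and

$$\bar s(t)=\bar q_n(at)/a,\qquad d(t)=\iint\phi(t-u)\phi(\bar s(t)-v)f(au,av)\,du\,dv .$$

Define

$$\boldsymbol\psi_i=\big(\psi_i(t_j,\bar s(t_j))\big)_{j\le m},\qquad \mathbf A=a^{-1}E\boldsymbol\psi_1\boldsymbol\psi_1^T,\qquad \mathbf B_n=\Big(\frac{A_{jk}}{d(t_j)d(t_k)}\Big)_{j,k\le m},$$

$$\mathbf Q_n=\sqrt{na}\,\big(q_{\alpha,n}(x_j)-\bar q_n(x_j)\big)_{j\le m}.$$

**Definition 4.** The distance $d_{TV}$ between two laws is the largest difference between the probabilities they give to a Borel set. For random vectors, it refers to their laws.

## 3. Preliminary Theorems and Lemmas

Let $I$ be a fixed finite union of compact intervals, some of which may be single points. We use the following conditions.

1. For some $b_0>0$, $g$ is bounded and $q$ is Lipschitz on the closed $b_0$-neighbourhood $I^+$ of $I$. On the tube $\{x\in I^+,\ |y-q(x)|\le b_0\}$, $f$ and $H$ are Lipschitz and $f$ is positive.
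2. The density $\phi$ is continuous on $\mathbb R$, is piecewise polynomial with finitely many pieces, and vanishes outside $[-1,1]$. Let $r\ge2$ be the least integer such that $\phi^{(r-1)}$ has a jump.
3. $a\to0$, and $a\ge n^{-\delta}$ for a fixed $\delta<1/4$.
4. The points $x_j$ lie in $I$, and $x_{j+1}-x_j\ge\Delta$ with $0<\Delta\le a$. The points, $m$ and $\Delta$ may depend on $n$.
5. At least one of the following holds.
   - (a) For some $c>0$, $|\int e^{i\omega u}\phi(u)\,du|\ge c(1+|\omega|)^{-r}$ for all real $\omega$.
   - (b) For a fixed $T$, every cluster has diameter at most $Ta$. A *cluster* is a maximal run of points with consecutive gaps less than $2a$.

Throughout, $n$ is large, and $c,C$ are positive constants independent of $n$, $\Delta$ and the points. Let $I'$ be the $b_0/2$-neighbourhood of $I$. Let $J_\kappa$ be the jump of $\phi^{(r-1)}$ at $\kappa$. Put

$$N=na,\quad h=\frac\Delta a,\quad \ell=\log n,\quad \rho=\sqrt{na^3},\quad \varepsilon=\sqrt{\frac m{n\Delta}},\quad e_n=\frac{\ell}{\rho}\Big(\sqrt a+\frac1{\sqrt{n\Delta}}\Big),$$

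$$S=N^{-1/2}\sum_{i=1}^n\psi_i,\qquad \mu=\rho^{-1}ES,$$

$$z(t)=-S(t,\bar s(t)),\qquad \zeta(t)=\sqrt N\,d(t)\{q_{\alpha,n}(at)-\bar q_n(at)\}.$$

A subscript $s$ denotes a partial derivative. For a function $G$ of $t$, the vector $\mathbf G=(G(t_j))_{j\le m}$ is called its *trace*. Thus $\mathbf z$ has mean zero and covariance $\mathbf A$. Put also

$$\mathbf k(u)=(\phi(t_j-u))_{j\le m},\qquad k_{\mathbf c}=\mathbf c^T\mathbf k,\qquad \Sigma=\int\mathbf k\mathbf k^T\,du .$$

The matrix $\Sigma$ is positive definite, since distinct translates of $\phi$ are linearly independent. We write $\|\mathbf v\|_\Gamma^2=\mathbf v^T\Gamma^{-1}\mathbf v$, and $\Gamma\asymp\Sigma$ means $c\Sigma\preceq\Gamma\preceq C\Sigma$. The spaces $H^r$ and $W^{r,\infty}$ are the usual Sobolev spaces.

**Definition 5.** Let $G$ be defined on $I/a$ or on $\mathcal D=\{(t,s):t\in I/a,\ |s-\bar s(t)|\le1\}$. Then $\|G\|_*$ is the least $M$ with the following property. For each $p$ in the domain there is a polynomial $R_p$ of degree less than $r$, with coefficients bounded by $M$, such that $R_p(0)=G(p)$ and

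$$|G(p+v)-R_p(v)|\le M(|v|+h)^{r-1/2}$$

whenever $|v|\le1$ and $p+v$ is in the domain.

We use four known results.

**Theorem 1 (Bonis [6, Theorem 1]).** Let $V_i$ be i.i.d. in $\mathbb R^m$, with mean zero, identity covariance and $|V_i|\le\beta$. Then $n^{-1/2}\sum_{i\le n}V_i$ can be coupled with a standard normal vector so that their expected Euclidean distance is at most $14\beta\sqrt{m/n}$.

**Theorem 2 (Bobkov, Chistyakov and Götze [5, Theorems 1.1 and 6.1]).** Let $V_i$ be bounded and i.i.d. with a fixed law on $\mathbb R^p$, mean zero and identity covariance. If some partial sum has a bounded density, the Kullback–Leibler divergence of $n^{-1/2}\sum_{i\le n}V_i$ from the standard normal law is $O(1/n)$.

**Theorem 3 (Röllin [17, (3.4)]).** Fix $0<p<1$. The binomial $(n,p)$ law is within $O(n^{-1/2})$ in total variation of the law of $\lfloor np^2\rfloor$ plus a Poisson variable of mean $np-\lfloor np^2\rfloor$.

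**Theorem 4 (Montgomery and Vaughan [15]).** If the $t_j$ have gaps at least $h$, the integral of $|\sum_jc_je^{i\omega t_j}|^2$ over any interval of length $4\pi/h$ lies between $2\pi|\mathbf c|^2/h$ and $6\pi|\mathbf c|^2/h$.

Lemmas 1–5 assume Conditions 1–4 and $n\Delta\ge1$, so that $h\ge1/n$ and $e_n\to0$. Only Lemmas 2 and 3 need Condition 5.

**Lemma 1.** On $I'$, the root $\bar q_n$ is unique and $|\bar q_n-q|\le Ca$. On $I'/a$, the derivatives of $\bar s$ of orders $1,\dots,r$ are bounded, and $d=\mu_s(\cdot,\bar s)$ and $1/d$ are bounded in $W^{r,\infty}$. Moreover $\|\mu_{ss}\|_*\le Ca$.

**Lemma 2.** Under Condition 5, the following hold.

i. $\|\mathbf G\|_\Sigma\le C\|G\|_{H^r}$. Also, every $\mathbf v\in\mathbb R^m$ is the trace of a function $G$ with $\|G\|_*\le C\|\mathbf v\|_\Sigma$.

ii. $\|\mathbf G\|_\Sigma^2\le Cm\|G\|_*^2$. If $D=\operatorname{diag}(\mathbf G)$, then $\operatorname{tr}(\Sigma^{-1}D\Sigma D)\le Cm\ell\|G\|_*^2$.

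iii. $\mathbf A\asymp\Sigma$ and $\|\boldsymbol\psi_1\|_\Sigma^2\le C/h$.

**Lemma 3.** Under Condition 5, the sample can be coupled with a finite random set $\mathcal R\subset\mathbb R^2$ and a normal vector $\boldsymbol\xi$ as follows. The vector $\boldsymbol\xi$ is independent of $\mathcal R$ and has covariance $\Gamma\asymp\Sigma$. Let $S^{\mathcal R}$ be $S$ with the sum taken over $\mathcal R$. Outside an event of probability $C\varepsilon$,

$$S_s=S^{\mathcal R}_s\ \text{ on }\mathcal D,\qquad S(t_j,s)=S^{\mathcal R}(t_j,s)+\xi_j\ \text{ whenever }(t_j,s)\in\mathcal D.$$

The same holds if $S$ is summed over either half of the sample.

**Lemma 4.** There is a constant $C_0$ such that, with probability at least $1-1/n$,

$$\|z\|_*\le C_0\ell,\qquad \|S_s/\rho-\mu_s\|_*\le C_0e_n .$$

**Lemma 5.** Let $\tilde S$ be continuously differentiable in $s$ on $\mathcal D$, with $\|\tilde S_s/\rho-\mu_s\|_*\le C_0e_n$. Then

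$$\Psi_t(v)=\tilde S\Big(t,\bar s(t)+\frac v{\rho d(t)}\Big)-\tilde S(t,\bar s(t)),\qquad |v|<\rho d(t),$$

has derivative at least $1/2$. If $y$ is a function on $I/a$ with $\|y\|_*\le2C_0\ell$, then $y(t)$ is in the range of $\Psi_t$ and, as functions of $t$,

$$\|\Psi_t^{-1}(y(t))-y(t)\|_*\le C\ell e_n,\qquad \|(\Psi_t^{-1})'(y(t))-1\|_*\le Ce_n .$$

**Lemma 6.** Let $\boldsymbol\xi$ be normal with nonsingular covariance $\Gamma$. Let $\mathcal K$ be compact, and let $\mathcal K^1$ be its closed unit neighbourhood for $\|\cdot\|_\Gamma$. Let $\Theta:\mathbb R^m\to\mathbb R^m$ be measurable, and injective and $C^1$ near $\mathcal K^1$. Suppose that on $\mathcal K^1$

$$\|\Theta(\mathbf y)-\mathbf y\|_\Gamma\le\gamma,\qquad \|\Gamma^{-1/2}(\Theta'(\mathbf y)-\mathrm{Id})\Gamma^{1/2}\|_{HS}\le\gamma,$$

where $HS$ denotes the Hilbert–Schmidt norm. Then $d_{TV}(\Theta(\boldsymbol\xi),\boldsymbol\xi)\le4\gamma+P(\boldsymbol\xi\notin\mathcal K)$.

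## 4. Main Result

**Theorem 5.** Under Conditions 1–5, for all large $n$,

$$d_{TV}\big(\mathbf Q_n,\mathcal N(\mathbf 0,\mathbf B_n)\big)\le C\sqrt{\frac m{n\Delta}}+C(\log n)^2\sqrt{\frac m{na^2}}. \tag{1}$$

In particular, the distance tends to zero if $m/(n\Delta)\to0$.

**Proof.** We may assume $\varepsilon\le1$, so $n\Delta\ge1$. The left side of (1) equals $d_{TV}(\boldsymbol\zeta,\mathcal N(\mathbf 0,\mathbf A))$.

*Step 1: the linear term.* Write $\mathbf z=\mathbf z_1+\mathbf z_2$ according to the two halves of the sample. By Lemma 2(iii), the standardized summands $(a\mathbf A)^{-1/2}\boldsymbol\psi_i$ have squared length at most $C/\Delta$. Theorem 1 therefore gives independent pairs $(\mathbf z_1,\mathbf g_1)$ and $(\mathbf z_2,\mathbf g_2)$, where $\mathbf g_i$ is centred normal with the covariance of $\mathbf z_i$ and

$$E\|\mathbf z_i-\mathbf g_i\|_\Sigma\le C\varepsilon .$$

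Translating a normal law of covariance $\Gamma$ by $\mathbf v$ changes it by at most $\|\mathbf v\|_\Gamma$ in total variation. Hence Lemma 3 gives

$$d_{TV}(\mathbf z_2+\mathbf v,\mathbf z_2)\le C\varepsilon+C\|\mathbf v\|_\Sigma\quad\text{for every }\mathbf v .$$

Conditioning on the first pair, we get $d_{TV}(\mathbf z_1+\mathbf z_2,\mathbf g_1+\mathbf z_2)\le C\varepsilon$. Conditioning on the second pair and using $\operatorname{Cov}\mathbf g_1\asymp\Sigma$, we get $d_{TV}(\mathbf g_1+\mathbf z_2,\mathbf g_1+\mathbf g_2)\le C\varepsilon$. Thus

$$d_{TV}(\mathbf z,\mathcal N(\mathbf 0,\mathbf A))\le C\varepsilon. \tag{2}$$

*Step 2: inversion.* Use the coupling of Lemma 3, and put $\tilde z_j=-S^{\mathcal R}(t_j,\bar s(t_j))-\xi_j$. Given $\mathcal R$, the vector $\tilde{\mathbf z}$ is normal with covariance $\Gamma$.

Call $\mathcal R$ *good* if $\tilde S=S^{\mathcal R}$ satisfies the hypothesis of Lemma 5. For good $\mathcal R$, define $\Theta(\mathbf y)=(\Psi_{t_j}^{-1}(y_j))_{j\le m}$ on the product of the ranges, and extend it by zero. Let $\mathcal K$ be the closure of the set of traces of functions with $\|y\|_*\le C_0\ell$.

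By Lemmas 3–5, outside an event of probability $C\varepsilon$,

$$\mathcal R\text{ is good},\qquad \mathbf z=\tilde{\mathbf z}\in\mathcal K,\qquad \boldsymbol\zeta=\Theta(\tilde{\mathbf z}). \tag{3}$$

To see the last identity, note that $S(t_j,\bar s(t_j)+v/(\rho d(t_j)))=\Psi_{t_j}(v)-z(t_j)$. The root is unique, because $S(t_j,\cdot)$ is nondecreasing on $\mathbb R$ and strictly increasing near it.

By Lemma 2(i), each $\mathbf y\in\mathcal K^1$ is the trace of a function with $\|y\|_*\le C_0\ell+C\le2C_0\ell$. Put $D=\Theta'(\mathbf y)-\mathrm{Id}$, a diagonal matrix. Lemmas 5 and 2(ii), together with $\Gamma\asymp\Sigma$, give

$$\|\Theta(\mathbf y)-\mathbf y\|_\Gamma\le C\sqrt m\,\ell e_n,\qquad \|\Gamma^{-1/2}D\Gamma^{1/2}\|_{HS}^2\le C\operatorname{tr}(\Sigma^{-1}D\Sigma D)\le Cm\ell e_n^2 .$$

Apply Lemma 6 conditionally on a good $\mathcal R$, average, and use (3). This yields

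$$d_{TV}(\boldsymbol\zeta,\mathbf z)\le C\varepsilon+C\sqrt m\,\ell e_n=C\varepsilon+C\ell^2\sqrt{\frac m{na^2}}+C\frac{\ell^2}{\rho}\,\varepsilon .$$

Since $\ell^2/\rho\to0$, this and (2) prove (1).

Finally, $m\le C/\Delta$ implies $m\le C\varepsilon\sqrt n$. The second term of (1) is therefore at most $C\ell^2(na^4)^{-1/4}\sqrt\varepsilon$, which is $o(\sqrt\varepsilon)$ by Condition 3. ∎

The converse allows any mean and covariance, and does not need Condition 5.

**Theorem 6.** Assume Conditions 1–3 and $\alpha\ne1/2$. Let $I_n\subset I$ be a nonempty union of disjoint intervals, each of length at least $4a$. Let the $x_j$ be all the multiples of $\Delta$ in $I_n$, where $0<\Delta\le a$. If $\liminf m/(n\Delta)>0$, then

$$\liminf_{n\to\infty}\ \inf_{\mathbf v,\Gamma}\ d_{TV}\big(\mathbf Q_n,\mathcal N(\mathbf v,\Gamma)\big)>0 .$$

**Proof.** We have $m\asymp|I_n|/\Delta$, so $\Delta\le C(|I_n|/n)^{1/2}$. Passing to a subvector cannot increase the distance. We may therefore replace $\Delta$ by its least multiple exceeding $(|I_n|/n)^{1/2}$. Then

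$$m\asymp n\Delta\to\infty,\qquad m\le C\sqrt n,\qquad h\to0 .$$

Let $\nabla$ be the forward difference with step $h$. Whenever $x_j,\dots,x_{j+r}$ lie in one of the intervals, put

$$y_j=h^{1/2-r}\nabla^rz(t_j),\qquad \hat y_j=h^{1/2-r}\nabla^r\zeta(t_j).$$

Let $\kappa_-\le\kappa_+$ be the extreme jump points of $\phi^{(r-1)}$, and put $k=\lfloor(\kappa_+-\kappa_-)/h\rfloor$. Define the cubic form

$$U(\mathbf y)=m^{-1/2}\sum_jy_j^2\,y_{j+k},$$

summed over those $j$ for which $x_j,\dots,x_{j+k+r}$ lie in one interval. Since $kh\le2$, there are at least $cm$ terms.

*Step 1: one observation.* Let $b_r$ be the density of a sum of $r$ independent uniform $[0,1]$ variables. Then

$$\nabla^rG(t)=h^{r-1}\int b_r\Big(\frac{x-t}h\Big)\,dG^{(r-1)}(x).$$

By Lemma 1, $M_v(t)=\Phi(\bar s(t)-v)-\alpha$ is bounded in $W^{r,\infty}$, uniformly in $v$. An observation $(X,Y)=(au,av)$ therefore contributes to $y_j$ the centred variable

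$$\eta_j=-(n\Delta)^{-1/2}\Big\{\sum_\kappa J_\kappa M_v(u+\kappa)\,b_r\Big(\frac{u+\kappa-t_j}h\Big)+O(h)1_{\{|u-t_j|\le2\}}\Big\}. \tag{4}$$

Hence $\sum_j|\eta_j|\le C(n\Delta)^{-1/2}$ and $nE|\eta_j|\le C(n\Delta)^{1/2}$. Since $(\mathbf c^T\boldsymbol\eta)^2\le\sum_j|\eta_j|\sum_jc_j^2|\eta_j|$, we obtain

$$|\boldsymbol\eta|\le C,\qquad nE\boldsymbol\eta\boldsymbol\eta^T\preceq C\,\mathrm{Id}. \tag{5}$$

*Step 2: the third moment.* For small $h$, the $\kappa$-term of $\eta_j$ and the $\kappa'$-term of $\eta_{j+k}$ have overlapping supports only if $\kappa=\kappa_-$ and $\kappa'=\kappa_+$. Moreover, $M_v(u+\kappa)=1_{\{Y\le q(X)\}}-\alpha$ except with conditional probability $O(a)$ given $X$. Put $\theta=(\kappa_+-\kappa_-)/h-k\in[0,1)$. By (4), the moment $Ey_j^2y_{j+k}=nE\eta_j^2\eta_{j+k}$ equals

$$-(n\Delta)^{-1/2}\Big\{\alpha(1-\alpha)(1-2\alpha)J_{\kappa_-}^2J_{\kappa_+}\int b_r(w)^2b_r(w+\theta)\,g(x_j-a\kappa_-+\Delta w)\,dw+O(a+h)\Big\}.$$

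The integral lies between two positive constants, because $r\ge2$ and Condition 1 bounds $g$ above and below. Thus $|EU(\mathbf y)|\asymp\sqrt{m/(n\Delta)}\asymp1$.

*Step 3: the variance.* Take three independent samples and put $\mathbf y^\#=\mathbf y^{(1)}+\mathbf y^{(2)}-2\mathbf y^{(3)}$. Define $\hat{\mathbf y}^\#$ in the same way. Then $EU(\mathbf y^\#)=-6EU(\mathbf y)$.

Let $\boldsymbol\eta$ be one of the $3n$ summands of $\mathbf y^\#$, and let $\mathbf w$ be the sum of the others. By (5), $\mathbf w$ has covariance at most $C\,\mathrm{Id}$, and its coordinates have bounded fourth moments. Writing $U'$ for the gradient, we have

$$U(\mathbf w+\boldsymbol\eta)-U(\mathbf w)=U'(\mathbf w)\cdot\boldsymbol\eta+U'(\boldsymbol\eta)\cdot\mathbf w+U(\boldsymbol\eta).$$

The second moments of these three terms are at most $C/n$, $CE|\boldsymbol\eta|^4/m$ and $CE|\boldsymbol\eta|^6/m$. Each is $O(1/n)$ by (5). The Efron–Stein inequality now gives $EU(\mathbf y^\#)^2\le C$.

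*Step 4: comparison.* Let $\chi(x)=\max(-K,\min(x,K))$. For a large fixed $K$, Steps 2 and 3 give $|E\chi(U(\mathbf y^\#))|\ge c$.

Apply Lemmas 4 and 5 with $\tilde S=S$. With probability tending to one, $\max_j|y_j|\le C\ell$ and $\max_j|\hat y_j-y_j|\le C\ell e_n$ in all three samples. In that case

$$|U(\hat{\mathbf y}^\#)-U(\mathbf y^\#)|\le C\sqrt m\,\ell^3e_n\le C\ell^4\{(na^4)^{-1/4}+\rho^{-1}\}\to0 .$$

So $|E\chi(U(\hat{\mathbf y}^\#))|\ge c/2$ for large $n$.

The vector $\hat{\mathbf y}$ is a linear function of $\mathbf Q_n$. If $\mathbf Q_n$ is replaced by any normal vector, $\hat{\mathbf y}^\#$ becomes centred normal, and the odd function $\chi\circ U$ has mean zero. Hence $6K\,d_{TV}(\mathbf Q_n,\mathcal N(\mathbf v,\Gamma))\ge c/2$ for all $\mathbf v$ and $\Gamma$. ∎

## 5. Applications

### 5.1 The finest grid on which the estimates are jointly normal

Let $I=[0,1]$ and $\alpha\neq1/2$, and assume Conditions 1 and 3. The kernel $\phi(u)=\frac32(1-|u|)_+^2$ has $r=2$ and Fourier transform $6(\omega-\sin\omega)/\omega^3$, so it satisfies Condition 5(a). For $x_j=j/m$, take $\Delta=\min(a,1/m)$. Theorem 5, and Theorem 6 applied along subsequences, give

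$$d_{TV}\big(\mathbf Q_n,\mathcal N(\mathbf 0,\mathbf B_n)\big)\to0\quad\Longleftrightarrow\quad m=o(\sqrt n).$$

For any other kernel satisfying Condition 2, fix $T\ge4$. Keep only the grid points in consecutive blocks of length $Ta$ separated by gaps of length $2a$. Condition 5(b) then holds, and so does the same equivalence.

The threshold is the same for all bandwidths in Condition 3. For $a=n^{-1/5}$, the interval holds only $O(n^{1/5})$ disjoint windows, yet $o(n^{1/2})$ estimates are jointly normal.

### 5.2 Centring at the true quantiles

Assume Conditions 1–5 and $\int u\phi(u)\,du=0$. Suppose that $H$ has bounded derivatives up to order $r$ on the tube, and that $m_0$ intervals of length $a$ cover the points. Then (1) holds with $q$ in place of $\bar q_n$ in $\mathbf Q_n$, at the additional cost $C\sqrt{m_0na^5}$.

Indeed, $\bar q_n$ is the zero curve of $\iint\phi(u)\phi(v)H(x-au,y-av)\,du\,dv=H(x,y)+O(a^2)$. So $\bar q_n-q=O(a^2)$, and both curves have bounded derivatives up to order $r$. Hence $t\mapsto\bar q_n(at)-q(at)$ is $O(a^2)$ in $W^{r,\infty}$, the first derivative being bounded by interpolation. Multiply this function by $\sqrt N\,d$ and by a smooth cutoff that equals one at every $t_j$ and has support of length $O(m_0)$. Lemma 2(i) and (iii) then bound the shift of $\boldsymbol\zeta$ by $C\sqrt{m_0na^5}$ in $\|\cdot\|_{\mathbf A}$.

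If the gaps are at least $2a$, then $\mathbf B_n$ is diagonal, so bounded second derivatives of $H$ suffice. If $g$ is also Lipschitz, the diagonal entries are

$$\frac{\alpha(1-\alpha)\int\phi^2}{g(x_j)f^2(q(x_j)\mid x_j)}\,\{1+O(a)\}.$$

Dropping the last factor costs $O(a\sqrt m)=O(\sqrt a)$ in total variation. Salha's diagonal normal approximation therefore holds in total variation whenever $mna^5\to0$. For kernels satisfying Condition 2, the case $I=\{x_1,x_2\}$ contains Theorem 6 of [18], with the normalization $(na)^{1/2}$ used in its proof.

## 6. Conclusion

Under Conditions 1–5, the kernel conditional quantile estimates are jointly normal in total variation when $m/(n\Delta)\to0$. On regular grids with $\alpha\ne1/2$, this condition is exact. We have not determined the threshold for the median, or whether Condition 5 can be removed.

## 7. Appendix

We first record some properties of the norm $\|\cdot\|_*$. It dominates the supremum norm. It is lower semicontinuous under pointwise limits, by compactness of the coefficients. Taylor's formula bounds it by constant multiples of the $W^{r,\infty}$ norm and, in one variable, of the $H^r$ norm. Moreover,

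$$\|G_1G_2\|_*\le C\|G_1\|_*\|G_2\|_*,\qquad \|G(\cdot,\bar s+w)\|_*\le C\|G\|_*\ \text{ if }\|w\|_*\le1. \tag{6}$$

To prove (6), multiply or compose the local polynomials and discard the terms of degree at least $r$. For the composition, Lemma 1 shows that an increment of $\bar s+w$ over a step $|v|\le1$ is $O(|v|+h)$. This increment may exceed one, but the inequality of Definition 5 extends to all steps with $CM$ in place of $M$.

**Proof of Lemma 1.** Fubini's theorem gives

$$\mu=(\phi\otimes\phi)*\{a^{-1}H(a\cdot,a\cdot)\},\qquad \mu_s=(\phi\otimes\phi)*f(a\cdot,a\cdot).$$

Work in the region $at\in I'$, $|as-q(at)|\le b_0/2$. There $c\le\mu_s\le C$ and $|\mu(t,q(at)/a)|\le C$. Since $\mu$ is nondecreasing in $s$ on all of $\mathbb R$, the first assertion follows.

The derivatives of $\phi\otimes\phi$ up to order $r$ are finite measures, and one further derivative can be placed on $H$ or $f$. So the derivatives of orders $1,\dots,r+1$ are $O(1)$ for $\mu$ and $O(a)$ for $\mu_s$. Implicit differentiation of $\mu(t,\bar s(t))=0$ completes the proof. ∎

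**Proof of Lemma 2.** Put $\Lambda(\sigma)=\int e^{-\sigma v}\phi(v)\,dv$, where $\sigma=\tau+i\omega$. On each vertical line, integration by parts gives

$$\sigma^r\Lambda(\sigma)=\sum_\kappa J_\kappa e^{-\sigma\kappa}+O(1/|\sigma|).$$

For large $\tau$, the term with the smallest $\kappa$ dominates the sum. Since $\Lambda$ has only countably many zeros, we can fix $\tau$ such that $|\Lambda(\tau+i\omega)|\asymp(1+|\omega|)^{-r}$.

Under Condition 5(a), take $\tau=0$ and treat all the points together. Under 5(b), $\Sigma$ is block diagonal, and we treat one cluster at a time, translated into $[0,T]$. In both cases $e^{\tau u}\asymp1$ on the support of $k_{\mathbf c}$. Put $\hat c(\omega)=\sum_jc_je^{\sigma t_j}$. Then $\int e^{\sigma u}k_{\mathbf c}(u)\,du=\Lambda(\sigma)\hat c(\omega)$, and Plancherel's theorem gives

$$\|k_{\mathbf c}^{(l)}\|_2^2\asymp\int|\sigma|^{2l}(1+|\omega|)^{-2r}|\hat c(\omega)|^2\,d\omega,\qquad l=0,1. \tag{7}$$

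i. Under 5(a), let $\chi=1$. Under 5(b), let $\chi$ be smooth, equal to one on $[0,T']$ and supported in $[-1,T'+1]$, where $[0,T']$ is the convex hull of the cluster. Fourier inversion of $e^{-\tau t}\chi G$, the Cauchy–Schwarz inequality and (7) give

$$|\mathbf c^T\mathbf G|\le C\|\chi G\|_{H^r}\|k_{\mathbf c}\|_2 .$$

Now $\|k_{\mathbf c}\|_2^2=\mathbf c^T\Sigma\mathbf c$, and the cutoffs of different clusters do not overlap. This proves the first claim.

For the second, take $G=\phi*k_{\mathbf c}$ with $\mathbf c=\Sigma^{-1}\mathbf v$. Its trace is $\mathbf v$, and $\|G\|_{H^r}\le C\|k_{\mathbf c}\|_2=C\|\mathbf v\|_\Sigma$.

ii. Let $\|G\|_*=1$, and consider a gap $[t_j,t_{j+1}]$ of length $\lambda\in[h,1]$. On it, the polynomials $R_{t_j}(\cdot-t_j)$ and $R_{t_{j+1}}(\cdot-t_{j+1})$ differ by $O(\lambda^{r-1/2})$. By Markov's inequality for polynomials, their $l$-th derivatives differ by $O(\lambda^{r-1/2-l})$.

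Join the two polynomials by a smooth partition of unity that changes only on the middle third of the gap. The result has derivatives $O(\lambda^{-1/2})$ up to order $r$, so the gap contributes $O(1)$ to the squared $H^r$ norm. On longer gaps and on the two outer half-lines, cut each polynomial off within distance $1/2$. We obtain a function with trace $\mathbf G$ and squared $H^r$ norm $O(m)$. Part (i) gives the first claim.

Next, let $\xi(t)=\int\phi(t-u)\,dW(u)$, where $W$ is a Brownian motion. Its trace has covariance $\Sigma$. For $l<r$ we have $\xi^{(l)}(t)=\int\{W(t-v)-W(t)\}\,d\phi^{(l)}(v)$, and each measure $d\phi^{(l)}$ has total mass zero. Hence

$$\|\xi\|_*\le C\sup\frac{|W(t)-W(t')|}{(|t-t'|+h)^{1/2}},$$

where $t,t'$ range over an interval of length $C/a$. The reflection principle and a union bound on a grid of step $h\ge1/n$ give $E\|\xi\|_*^2\le C\ell$. By the first claim and (6),

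$$\operatorname{tr}(\Sigma^{-1}D\Sigma D)=E\|D\boldsymbol\xi\|_\Sigma^2\le CmE\|G\xi\|_*^2\le Cm\ell .$$

iii. Write $(X_1,Y_1)=(au,av)$. Then $\boldsymbol\psi_1$ is the trace of $\phi(\cdot-u)M_v$, where $M_v=\Phi(\bar s-v)-\alpha$. After a cutoff away from $I/a$, $M_v$ is bounded in $W^{r,\infty}(\mathbb R)$, uniformly in $v$. For $w\in L^2$, part (i) gives

$$\Big|\sum_jc_jM_v(t_j)(\phi*w)(t_j)\Big|\le C\|k_{\mathbf c}\|_2\|w\|_2 .$$

By duality,

$$\int\Big\{\sum_jc_jM_v(t_j)\phi(t_j-u)\Big\}^2du\le C\|k_{\mathbf c}\|_2^2. \tag{8}$$

Only $X_1\in I'$ matters. If $|Y_1-q(X_1)|>C_1a$ with $C_1$ large, then $\mathbf c^T\boldsymbol\psi_1=(1_{\{Y_1\le q(X_1)\}}-\alpha)k_{\mathbf c}(u)$. This event contributes between $c\|k_{\mathbf c}\|_2^2$ and $C\|k_{\mathbf c}\|_2^2$ to $\mathbf c^T\mathbf A\mathbf c$. On its complement, $(u,v)$ has density at most $Ca^2$, and $v$ lies in an interval of length $C/a$. By (8), the complement contributes at most $C\|k_{\mathbf c}\|_2^2$. Thus $\mathbf A\asymp\Sigma$.

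Finally, convolve $\phi(\cdot-u)$ with a smooth compactly supported kernel of width $h$ that reproduces polynomials up to the degree of $\phi$. The result has squared $H^r$ norm $O(1/h)$. It differs from $\phi(\cdot-u)$ only within $O(h)$ of a break point, and there by $O(h^{r-1})$. Correct its values at the $O(1)$ affected points $t_j$ by bumps of width $h$, each of squared $H^r$ norm $O(1/h)$. Multiplying by $M_v$ and using part (i) gives $\|\boldsymbol\psi_1\|_\Sigma^2\le C/h$. ∎

**Proof of Lemma 3.**

*Step 1: long cells.* The break points of the functions $\phi(t_j-\cdot)$, including $t_j\pm1$, cut $\bigcup_j[t_j-1,t_j+1]$ into at most $Cm$ cells. On each cell, $\mathbf k$ is a polynomial of degree at most a fixed $p$. Call a cell *short* if its length is less than $\beta h$, and *long* otherwise. We claim that, for a small fixed $\beta$,

$$\int_{\rm short}(k_{\mathbf c}^{(l)})^2\le\int_{\rm long}(k_{\mathbf c}^{(l)})^2\qquad\text{for }l=0,1\text{ and all }\mathbf c. \tag{9}$$

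Put $G=k_{\mathbf c}^{(l)}$. By (7) and Theorem 4 on $[4\pi/h,8\pi/h]$, we have $\|G\|_2^2\ge ch^{2r-2l-1}|\mathbf c|^2$. For $K\ge1$, split $G=G_0+G_1$ into the frequencies $|\omega|\le K/h$ and the rest. The upper bound in Theorem 4 gives

$$\|G_1\|_2^2\le C(h/K)^{2r-2l-1}|\mathbf c|^2\le CK^{-1}\|G\|_2^2 .$$

An interval of length $h$ contains $O(1)$ break points, so short cells cover at most $C\beta h$ of it. On such an interval, $h\sup G_0^2\le2\int(G_0^2+h^2G_0'^2)$. Summing over intervals gives $\int_{\rm short}G_0^2\le C\beta K^2\|G\|_2^2$. Choosing $K$ large and then $\beta$ small proves (9).

*Step 2: a Poisson subsample.* By Condition 1, the law of $(X,Y)$ is a mixture that gives a fixed weight $p_0>0$ to the uniform law on the strip

$$\{x\in I^+,\ q(x)-b_0\le y\le q(x)-b_0/2\}.$$

Except with exponentially small probability, at least $\lfloor p_0n/2\rfloor$ observations come from this component. Select the first $\lfloor p_0n/2\rfloor$ of them. They are uniform on the strip and independent of the other observations.

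The number of selected points with $x\in I'$ is binomial, with a fixed success probability in $(0,1)$. By Theorem 3, it can be replaced by a constant plus a Poisson variable, at cost $O(n^{-1/2})\le C\varepsilon$. Observations with $x\notin I'$ do not affect $S$ on $\mathcal D$, and we discard them.

Let $\Pi$ consist of those values $x/a$ of the Poisson points that fall in long cells. Put all other remaining points in $\mathcal R$. Then $\Pi$ is a Poisson process of constant intensity $\nu\asymp N$ on the long cells, independent of $\mathcal R$. A point of the strip contributes $(1-\alpha)N^{-1/2}\phi(t-x/a)$ to $S$ on $\mathcal D$, whatever the value of $s$. It is therefore enough to prove that $\mathbf L=\sum_{u\in\Pi}\mathbf k(u)$ satisfies

$$d_{TV}\Big(\mathbf L,\ \mathcal N\Big(\nu\int_{\rm long}\mathbf k,\ \nu\int_{\rm long}\mathbf k\mathbf k^T\Big)\Big)\le C\varepsilon. \tag{10}$$

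Indeed, (10) lets us couple $(1-\alpha)N^{-1/2}\mathbf L$ with a normal vector $\boldsymbol\xi$, independently of $\mathcal R$. Its covariance satisfies $\Gamma\asymp\Sigma$ by (9).

*Step 3: positions within cells.* Number the long cells $\mathcal C_1,\dots,\mathcal C_M$ from left to right. Their counts $n_i$ are independent Poisson variables with means $\lambda_i=\nu|\mathcal C_i|\ge cn\Delta$. Hence $\sum_i1/\lambda_i\le C\varepsilon^2$.

On $\mathcal C_i$, expand $\mathbf k=\mathbf k_{i0}+\sum_{l=1}^p\mathbf k_{il}P_{il}$ in Legendre polynomials that are orthonormal for the uniform law. Then

$$\mathbf L=\sum_in_i\mathbf k_{i0}+\sum_i\sum_{l=1}^pV_{il}\mathbf k_{il},\qquad V_{il}=\sum_{u\in\Pi\cap\mathcal C_i}P_{il}(u).$$

Given $n_i$, the vector $V_i=(V_{il})_{l\le p}$ is a sum of $n_i$ bounded standardized i.i.d. vectors with a fixed law. By van der Corput's lemma, that law has characteristic function $O(|\omega|^{-1/p})$. Some convolution power therefore has a bounded density.

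By Theorem 2, the conditional squared Hellinger distance of $V_i$ from $\mathcal N(0,n_i\mathrm{Id})$ is at most $C/(1+n_i)$. The squared Hellinger distance between $\mathcal N(0,n_i\mathrm{Id})$ and $\mathcal N(0,\lambda_i\mathrm{Id})$ is at most $C(n_i/\lambda_i-1)^2$. Both bounds have mean $O(1/\lambda_i)$, and the squared Hellinger distance is subadditive over independent cells.

At cost $C\varepsilon$, we may thus replace the double sum in $\mathbf L$ by a centred normal vector $\mathbf g$, independent of the counts, with covariance $\sum_i\lambda_i\sum_{l\ge1}\mathbf k_{il}\mathbf k_{il}^T$. Equivalence of norms on polynomials of degree at most $p$ gives

$$\operatorname{Var}(\mathbf c^T\mathbf g)=\nu\sum_i\int_{\mathcal C_i}(k_{\mathbf c}-\mathbf c^T\mathbf k_{i0})^2\ge c\,n\Delta\sum_i|\mathcal C_i|\int_{\mathcal C_i}(k_{\mathbf c}')^2. \tag{11}$$

*Step 4: the counts.* We jitter the cumulative counts, because the resulting error involves only $k_{\mathbf c}'$, which (11) controls. Let $\theta_1,\dots,\theta_M$ be independent and uniform on $(-\frac12,\frac12)$, let $\theta_0=0$, and put $n_i'=n_i+\theta_i-\theta_{i-1}$.

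Replacing $n_i$ by $n_i'$ adds the vector $\mathbf v=\sum_i\theta_i(\mathbf k_{i0}-\mathbf k_{i+1,0})$, where $\mathbf k_{M+1,0}=\mathbf 0$. Each $\mathbf c^T\mathbf k_{i0}$ is a value of $k_{\mathbf c}$ on $\mathcal C_i$. Hence

$$(\mathbf c^T\mathbf v)^2\le\Big(\int|k_{\mathbf c}'|\Big)^2\le Cm\sum_{\text{all cells }\mathcal C}|\mathcal C|\int_{\mathcal C}(k_{\mathbf c}')^2 .$$

By (9), the short cells contribute no more to the last sum than the long cells. So (11) gives $(\mathbf c^T\mathbf v)^2\le C\varepsilon^2\operatorname{Var}(\mathbf c^T\mathbf g)$ for every $\mathbf c$. Given the $n_i$ and $\theta_i$, the replacement is therefore a translation of $\mathbf g$ that costs at most $C\varepsilon$.

The values $n_1',\dots,n_{i-1}'$ determine $\theta_{i-1}$. Given these values, $n_i'$ is a translate of $n_i+\theta_i$, whose differential entropy equals the entropy of the Poisson law. That entropy is $\frac12\log(2\pi e\lambda_i)+O(1/\lambda_i)$; see [1]. The conditional Kullback–Leibler divergence of $n_i'$ from $\mathcal N(\lambda_i,\lambda_i)$ is thus

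$$\tfrac12\log(2\pi\lambda_i)+\frac{\lambda_i+1/12+\theta_{i-1}^2}{2\lambda_i}-\tfrac12\log(2\pi e\lambda_i)+O(1/\lambda_i)=O(1/\lambda_i).$$

By the chain rule and Pinsker's inequality, the $n_i'$ can be replaced by independent $\mathcal N(\lambda_i,\lambda_i)$ variables at cost $C\varepsilon$. The resulting normal vector has the mean and covariance in (10). The proof for half the sample is identical. ∎

**Proof of Lemma 4.** Fix $p=(t,s)\in\mathcal D$ and $|v|\le2$. Almost surely, $\psi_i$ and $\partial_s\psi_i$ have Taylor polynomials of degree $r-1$ at $p$, with bounded coefficients. The remainders at $p+v$ are always $O(|v|^{r-1})$. They are $O(|v|^r)$ unless the segment from $p$ to $p+v$ crosses a line on which a derivative of order $r-1$ jumps.

For $\psi_i$, these lines have first coordinate $X_i/a+\kappa$. The coefficients and remainder vanish except with probability $O(a)$, and a crossing has probability $O(a|v|)$. For $\partial_s\psi_i$, there are also lines with second coordinate $Y_i/a+\kappa$. This function is supported in a square, so the two probabilities become $O(a^2)$ and $O(a^2|v|)$. The remainders thus have second moments $O(a|v|^{2r-1})$ and $O(a^2|v|^{2r-1})$, respectively.

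Put $\varsigma=1$ for $S-ES$, and $\varsigma=\sqrt a$ for $S_s-ES_s$. Sum the centred Taylor polynomials and apply Bernstein's inequality. For any fixed $K$, with probability $1-O(n^{-K})$ the remainder is at most

$$C\ell\big(\varsigma|v|^{r-1/2}+N^{-1/2}|v|^{r-1}\big)\le C\ell\big(\varsigma+(n\Delta)^{-1/2}\big)(|v|+h)^{r-1/2},$$

and the coefficients are at most $C\ell(\varsigma+N^{-1/2})$.

Take a union bound over pairs of points in an $n^{-r-2}$-net of $\mathcal D$, which has polynomial size. Both centred functions are Lipschitz with constant $O(n)$, and $h\ge1/n$. At a general point we may therefore use the polynomial of the nearest net point, with its constant term corrected. This gives $\|S-ES\|_*\le C\ell$ and $\|S_s-ES_s\|_*\le C\rho e_n$. Since $ES(t,\bar s(t))=0$, the bound for $z$ follows from (6). ∎

**Proof of Lemma 5.** Write $\tilde S_s(t,\bar s+w)=\rho d(t)\{1+\eta(t,w)\}$, so that

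$$d(t)\,\eta(t,w)=w\int_0^1\mu_{ss}(t,\bar s+\theta w)\,d\theta+(\tilde S_s/\rho-\mu_s)(t,\bar s+w).$$

By Lemma 1 and (6), $\|\eta(\cdot,w)\|_*\le C(a\|w\|_*+e_n)$ whenever $\|w\|_*\le1$. In particular $|\eta|\le1/2$, so $\Psi_t'\ge1/2$.

The equation $\Psi_t(\rho d\,w)=y$ can be written as

$$w=\frac y{\rho d}-w\int_0^1\eta(\cdot,\theta w)\,d\theta .$$

Note that $a\ell/\rho\le e_n\to0$. For a suitable constant $C_2$, the right side therefore maps the ball $\|w\|_*\le C_2\ell/\rho$ into itself. At each $t$ it is a contraction, since its derivative in $w$ is $-\eta(t,w)$. The iterates starting from zero converge pointwise to a solution $w$, which lies in the ball by lower semicontinuity.

The equation now gives $\|\rho d\,w-y\|_*\le C\ell e_n$. Also, $(\Psi_t^{-1})'(y)-1=\sum_{l\ge1}\{-\eta(\cdot,w)\}^l$, and this series has norm $O(e_n)$ by (6). ∎

**Proof of Lemma 6.** After an affine change of coordinates, $\boldsymbol\xi$ is standard normal. We may assume $\gamma\le1/2$. Put $u(\mathbf y)=\Theta(\mathbf y)-\mathbf y$ and

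$$\Xi(\mathbf y)=-\mathbf y\cdot u-\tfrac12|u|^2+\log\det(\mathrm{Id}+u').$$

For a Borel set $\mathcal B$, injectivity and a change of variables give

$$P(\boldsymbol\xi\in\mathcal B)\ge E\big[1_{\mathcal K}(\boldsymbol\xi)1_{\mathcal B}(\Theta(\boldsymbol\xi))e^{\Xi(\boldsymbol\xi)}\big]\ge P(\Theta(\boldsymbol\xi)\in\mathcal B)-P(\boldsymbol\xi\notin\mathcal K)-E\big[1_{\mathcal K}(\boldsymbol\xi)|\Xi(\boldsymbol\xi)|\big].$$

On $\mathcal K$ we have $|\log\det(\mathrm{Id}+u')-\operatorname{div}u|\le\|u'\|_{HS}^2$. Hence $|\Xi|\le|\mathbf y\cdot u-\operatorname{div}u|+2\gamma^2$ there.

Let $v=(1-\operatorname{dist}(\cdot,\mathcal K))_+\,u$. This vector field is Lipschitz with compact support, and satisfies $|v|\le\gamma$ and $\|v'\|_{HS}\le2\gamma$. Almost everywhere on $\mathcal K$, $v=u$ and $v'=u'$. Gaussian integration by parts gives

$$E(\boldsymbol\xi\cdot v-\operatorname{div}v)^2=E|v|^2+E\operatorname{tr}(v'v')\le5\gamma^2 .$$

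Thus $E[1_{\mathcal K}(\boldsymbol\xi)|\Xi(\boldsymbol\xi)|]\le\sqrt5\,\gamma+2\gamma^2\le4\gamma$. Taking the supremum over $\mathcal B$ proves the lemma. ∎
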